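\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Localized retrieval with exactly neutral line attractors\\ attains Gardner's capacity in the sparse limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a localized retrieval state, a stored pattern is retrieved on an arc of a ring of binary neurons. The pattern carries discrete information and the position of the arc carries continuous information. Kitazono, Omori and Okada found such states in a mean-field theory with finitely many patterns. We ask how many independent random patterns can be stored if each must give an exact line attractor, that is, a closed chain of states, one neuron apart, that is neutral along the chain and stable across it. The couplings may be chosen freely and need not be symmetric. For arcs of $n$ neurons that cover a fixed fraction, at most one half, of the ring, we prove that the number is at least proportional to $n$ at every firing rate $a\le 1/2$. When $n\to\infty$ and then $a\to0$, the largest possible number is $(1+o(1))\,n/(2a\log(1/a))$. This is also the optimal number of isolated fixed points on one immobile arc. Thus, to leading order in the sparse limit, the continuous information costs no discrete capacity. At zero temperature the network that we construct corrects a small rate of random errors, and the position performs an exact random walk. The position remains unpinned at temperatures up to order $1/\log n$.
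\end{abstract}

\noindent\textbf{Keywords:} localized retrieval, line attractor, storage capacity, sparse coding

\section{Introduction}

A recurrent network can hold a discrete item at an isolated fixed point \cite{Hopfield}, or a continuous quantity on a line of fixed points \cite{BenYishai}. The inferior temporal cortex appears to do both with the same neurons. A sparse firing pattern inside a patch of activity identifies an object, and the patch moves as the object rotates. Kitazono, Omori and Okada \cite{KOO} modeled this by \emph{localized retrieval} (LR) states, in which a random pattern is retrieved on an arc of a ring while the other neurons rest. For a fixed number of patterns, they found that the limiting free energy per neuron does not depend on the position of the arc. Manda \textit{et al.} \cite{Manda} studied the same model at other firing rates.

This leaves open how many such line attractors a network can hold, and whether they can be neutral for a given sample of patterns. Work on related models suggests that the two demands conflict. With Hebbian couplings, quenched disorder traps a bump at a few positions \cite{TS,MR}. Roudi and Treves \cite{RT} observed this for localized retrieval, and found that information about position is kept at the expense of information about identity. Battista and Monasson \cite{BM} optimized over all couplings, symmetric or not, for independently remapped place fields. Their replica calculation gives, in one dimension, a capacity per neuron that vanishes as $1/|\log\epsilon|$ with the positional error $\epsilon$. They asked how far this depends on the code. Trapping can be reduced by homeostasis \cite{Renart} or, for several maps, by numerical optimization of the couplings \cite{AB}, and a single ring without disorder can be tuned to exact neutrality at finite size \cite{Noorman}. These results do not give exact neutrality for extensively many random patterns.

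We prove that the conflict disappears for LR states on a ring. As in \cite{Gardner,BM}, the couplings are unrestricted except that there are no self-couplings. Let the arc contain $n$ neurons, a fixed fraction $w\le1/2$ of the ring, and let the patterns have firing rate $a\le1/2$. We construct a network with $\alpha n$ line attractors, each exactly neutral down to the flip of a single neuron. The largest possible load satisfies
\begin{equation}\label{eq:main}
 \alpha_{\rm line}(a)=\frac{1+o(1)}{2a\log(1/a)}\qquad(a\to0),
\end{equation}
where $n\to\infty$ first. The right-hand side is Gardner's capacity for isolated fixed points of $n$ neurons \cite{Gardner}, which we also prove to be an upper bound. The load is positive for every $a\le1/2$, including the unbiased patterns of \cite{KOO}. These statements form Theorem~\ref{thm:cap}, and Theorem~\ref{thm:dyn} describes the dynamics at low temperature. We keep the states of \cite{KOO}, but not their couplings.

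The construction starts from a Hebbian rule, which Tsodyks and Feigel'man \cite{TF} found to reach the same constant for fixed points when errors are tolerated. We correct it through a small reserve of inputs, an idea used for the perceptron by Kim and Roche \cite{KR}; see also the sparse repair in \cite{Barnfield}. The main new step, Lemma~\ref{lem:steer}, shows that the reserve can control the crosstalk at all positions at once while meeting extensively many exact equalities. It is a relative of Kashin's representation \cite{LV}, and it uses symmetrization and contraction in the manner of \cite{Mendelson}. We then choose the equalities so that the edges of the arc obey an explicit Hamiltonian with no crosstalk in it.

\section{Model}

Neuron $i\in\mathbb Z_N$ sits at the angle $2\pi i/N$. It fires if $x_i=1$ and rests if $x_i=0$, so the Ising spin of \cite{KOO} is $2x_i-1$. Its local field and its stability are
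\[
 h_i(x)=\sum_{j\ne i}J_{ij}x_j-\vartheta_i,\qquad \Delta_i(x)=(2x_i-1)h_i(x).
\]
A \emph{network} is any choice of real $J_{ij}$ and $\vartheta_i$. We write $x^i$ for $x$ with neuron $i$ flipped. Each neuron is updated at rate one, and then fires with probability $1/(1+e^{-\beta h_i})$. Thus $x\to x^i$ occurs at rate $1/(1+e^{\beta\Delta_i(x)})$. At $\beta=\infty$ a zero field gives the rate $1/2$.

Fix $a,w\in(0,1/2]$ and $\alpha>0$, and put $n=\lfloor wN\rfloor$ and $p=\lfloor\alpha n\rfloor$. The entries of the patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$ are independent, and equal $1$ with probability $a$. We call $i$ \emph{active} in pattern $\mu$ if $\xi_i^\mu=1$. For an arc $I$, the LR state $\xi_I^\mu$ equals $\xi^\mu$ on $I$ and $0$ elsewhere. The line of pattern $\mu$ is
\[
 \Gamma^\mu=\{\xi_I^\mu:\ |I|=n\text{ or }n+1\}.
\]

Limits are taken as $N\to\infty$ with the other parameters fixed. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-k})$ for every $k$. Polynomially many such events, with uniform bounds, hold together w.o.p. Put $\ell=\lfloor\log^2N\rfloor$. By Chernoff's bound, w.o.p.
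\begin{equation}\label{eq:reg}
 \sum_{j\in I}\xi_j^\mu=(1+o(1))\,a|I|\quad\text{uniformly in $\mu$ and in arcs with }|I|\ge\ell^{3/4}.
\end{equation}
In particular, consecutive active neurons are $o(\ell)$ apart.

Slide the arc around the ring by alternately adding a neuron at the front and removing one at the back. Each change of state advances either the first or the last firing neuron to the next active neuron. Hence $\Gamma^\mu$ is a cycle of $(2a+o(1))N$ states, and two of its states differ in one neuron exactly when they are consecutive.

We say that a network \emph{stores the lines exactly} if, for all $\mu$, all $x\in\Gamma^\mu$ and all $i$,
\begin{equation}\label{eq:store}
 \Delta_i(x)=0\ \text{ if }x^i\in\Gamma^\mu,\qquad \Delta_i(x)>0\ \text{ otherwise}.
\end{equation}
Since $\Delta_i(x^i)=-\Delta_i(x)$, the equality is forced if no state of $\Gamma^\mu$ is to be unstable.

Let $\alpha_{\rm line}(a)$ be the supremum of the loads $\alpha$ for which such a network exists with probability tending to one. Define $\alpha_{\rm point}(a)$ in the same way, asking only that $\Delta_i(\xi_I^\mu)>0$ for all $i$ and $\mu$ on the single arc $I=[1,n]$. This is Gardner's problem. We omit $w$ from the notation because our bounds do not depend on it.

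\section{Statistical-Mechanical Analysis}

\subsection{Cancellation of Crosstalk}

As the arc slides, the crosstalk received by a neuron changes like a random walk. For a sequence $X=(X_q)_{q\le M}$ we write
\[
 X(I)=\sum_{q\in I}X_q,\qquad \Sigma X=\sum_{q\le M}X_q,\qquad \|X\|=\max_{I\text{ an interval}}|X(I)|.
\]
In this subsection, limits refer to $M\to\infty$. We first approximate a random walk by a path of small slope.

\begin{lemma}\label{lem:walk}
Fix $s,\eps\in(0,1]$. Let $X_1,\dots,X_M$ be independent and centered, with $|X_q|\le M^{-1/3}$ and $\operatorname{Var}X(I)\le s^2|I|/M+M^{-1/4}$ for all intervals $I$. There is a function $\Lambda=\Lambda(X)\in[0,\log^3M]$ such that, for large $M$,
\[
 \E\Lambda^k\le C(k,\eps)\,e^{-c(\eps)/s^2}\qquad(k\ge1),
\]
and such that w.o.p. there are sequences $D$ and $D'$ with
\begin{align*}
 &|D_q|\le\Lambda/M, &&\|X-D\|\le\eps,\\
 &|D'_q|\le(\Lambda+|\Sigma X|)/M, &&\|X-D'\|\le\eps,\qquad\Sigma D'=\Sigma X.
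\end{align*}
\end{lemma}

\begin{proof}
Cut $\{1,\dots,M\}$ into $K$ consecutive cells whose sizes differ by at most one. Let $\omega_K$ be the maximum of $|X(I)|$ over intervals contained in a cell. Bernstein's maximal inequality says that the partial sums of independent centered terms, bounded by $b$ and of total variance $V$, reach modulus $u$ with probability at most $2\exp(-u^2/(2V+2bu/3))$. Applying it to each cell with $u=\eps/8$ gives, for large $M$,
\begin{equation}\label{eq:osc}
 \Pr(\omega_K>\eps/4)\le2K\exp\bigl(-\eps^2K/(400s^2)\bigr)\qquad(K\le\log^3M).
\end{equation}
So w.o.p. there is a least $K^*\in\{1,2,4,\dots\}$ with $K^*\le\log^3M$ and $\omega_{K^*}\le\eps/4$. Put $\Lambda=K^*$ if $K^*$ exists and exceeds one, and $\Lambda=0$ otherwise. Since $\Pr(\Lambda=2K)\le\Pr(\omega_K>\eps/4)$, summing \eqref{eq:osc} gives the moment bound.

Let $D'$ replace $X$ by its average on each of the $K^*$ cells. Whole cells contribute nothing to $(X-D')(I)$, and each of the at most two partial cells contributes at most $2\omega_{K^*}$. Hence $\|X-D'\|\le\eps$. Also $M|D'_q|\le K^*$, and $M|D'_q|=|\Sigma X|$ if $K^*=1$. Take $D=D'$ if $K^*>1$, and $D=0$ if $K^*=1$.
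\end{proof}

The next lemma shows that $M$ small weights can steer far more than $M$ walks along prescribed paths. Its constants do not depend on the law of the inputs, which will allow us to let $a\to0$.

\begin{lemma}\label{lem:steer}
For each $\eps\in(0,1]$ there are $\tau_0,c_0>0$ with the following property. Let $Z_{q\mu}$ $(q\le M,\ \mu\le p)$ be independent, with a fixed bounded symmetric law of variance one. Fix $\tau\in(0,\tau_0]$, suppose that $p\le Me^{c_0/\tau^2}$, and let $P\subset\{1,\dots,p\}$ have $|P|\le10^{-4}M$. Define two sets of arrays by
\begin{align*}
 \mathcal D&=\Bigl\{d:\ |d_{q\mu}|\le\lambda_\mu/M\text{ for some $\lambda$ with }\textstyle\sum_\mu\lambda_\mu^2\le\tau^2M,\ \max_\mu\lambda_\mu\le M^{1/4}\Bigr\},\\
 \mathcal R&=\bigl\{R:\ \|R_{\cdot\mu}\|\le\eps\text{ for all }\mu,\quad\Sigma R_{\cdot\mu}=0\text{ for all }\mu\in P\bigr\}.
\end{align*}
Then w.o.p., for every $d\in\mathcal D$, there are numbers $|c_q|\le4\tau/\sqrt M$ with $(c_qZ_{q\mu}-d_{q\mu})_{q,\mu}\in\mathcal R$.
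\end{lemma}

\begin{proof}
Put $\rho=4\tau/\sqrt M$, $\mathcal Z=\{(c_qZ_{q\mu}):|c_q|\le\rho\}$ and $\mathcal C=\mathcal D+\mathcal R$. All these sets are compact, convex and symmetric. We must show that $\mathcal D\subset\mathcal Z+\mathcal R$. In terms of the support functions $\Phi_{\mathcal A}(y)=\max_{z\in\mathcal A}\langle y,z\rangle$, this means $\Phi_{\mathcal D}\le\Phi_{\mathcal Z}+\Phi_{\mathcal R}$. Writing $y_q,Z_q\in\mathbb R^p$ for the rows, we have
\[
 \Phi_{\mathcal Z}(y)=\rho\sum_q|\langle y_q,Z_q\rangle|.
\]

First, we bound the mean of $\Phi_{\mathcal Z}$. Take $\lambda$ as in the definition of $\mathcal D$, fix $q$, and put $u_\mu=\operatorname{sgn}(y_{q\mu})\lambda_\mu/(\tau\sqrt M)$. Then $|u|\le1$ and $\max_\mu|u_\mu|=o(1)$. By symmetry and independence,
\[
 \E\bigl[Z_{q\mu}\sin\langle u,Z_q\rangle\bigr]=\E\bigl[Z_{q\mu}\sin(u_\mu Z_{q\mu})\bigr]\prod_{\nu\ne\mu}\E\cos(u_\nu Z_{q\nu}).
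\]
The first factor is $(1-o(1))u_\mu$, and the product is at least $e^{-1/2}-o(1)$. Since $e^{-1/2}>1/2$,
\[
 \E|\langle y_q,Z_q\rangle|\ge\E\bigl[\langle y_q,Z_q\rangle\sin\langle u,Z_q\rangle\bigr]\ge\frac1{2\tau\sqrt M}\sum_\mu|y_{q\mu}|\lambda_\mu .
\]
Summing over $q$ and maximizing over $\lambda$ gives $\E\Phi_{\mathcal Z}\ge2\Phi_{\mathcal D}$.

Second, we show that $8\rho Z\in\mathcal C$ w.o.p. Apply Lemma~\ref{lem:walk} with $s=32\tau$ to each column $X^\mu=8\rho Z_{\cdot\mu}$. Use $D'$ if $\mu\in P$ and $D$ otherwise. The remainders lie in $\mathcal R$, and the slopes are bounded by $\lambda_\mu=\Lambda(X^\mu)+1_P(\mu)|\Sigma X^\mu|$. If $c_0$ and $\tau_0$ are small enough, then
\[
 \E\sum_\mu\lambda_\mu^2\le2p\,C(2,\eps)\,e^{-c(\eps)/(32\tau)^2}+2(32\tau)^2|P|\le\tau^2M/2.
\]
The $\lambda_\mu$ are independent, and w.o.p. at most $2\log^3M$. After truncation at this level, Hoeffding's inequality gives $\sum\lambda_\mu^2\le\tau^2M$ w.o.p.

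Third, we bound the fluctuation
\[
 \Xi=\sup\bigl\{|\Phi_{\mathcal Z}(y)-\E\Phi_{\mathcal Z}(y)|:\ \Phi_{\mathcal C}(y)\le1\bigr\}.
\]
Let $\epsilon_q$ be independent random signs, and let $F$ be convex and nondecreasing. The symmetrization inequality and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give
\[
 \E F(\Xi)\le\E F\Bigl(2\rho\sup_y\Bigl|\sum_q\epsilon_q|\langle y_q,Z_q\rangle|\Bigr|\Bigr)
 \le\E F\Bigl(4\rho\sup_y\Bigl|\sum_q\epsilon_q\langle y_q,Z_q\rangle\Bigr|\Bigr)=\E F\bigl(4\|\rho Z\|_{\mathcal C}\bigr),
\]
where $\|\cdot\|_{\mathcal C}$ is the norm with unit ball $\mathcal C$. Take $F(t)=(t-1/2)_+$. The last integrand vanishes w.o.p. by the second step. It is always $O(\sqrt M)$, because $\mathcal D$ contains a centered cube with side of order $1/M$. By Markov's inequality, $\Xi\le1$ w.o.p. On that event
\[
 \Phi_{\mathcal Z}\ge2\Phi_{\mathcal D}-\Phi_{\mathcal C}=\Phi_{\mathcal D}-\Phi_{\mathcal R}.\qedhere
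\]
\end{proof}

\subsection{Long-Range Interaction}

Fix $\delta\in(0,1)$, and put $\kappa=\delta/20$ and $\sigma^2=a\alpha$. The quantity $\sigma^2$ is the variance of the Hebbian crosstalk when the signal is one. We assume that
\begin{equation}\label{eq:load}
 \sigma\le\sigma_0(\delta),\qquad 2\sigma^2\log(1/a)\le1-\delta,
\end{equation}
where $\sigma_0(\delta)>0$ is a sufficiently small constant that depends only on $\delta$.

Let $r=\lfloor N^{2/3}\rfloor$. Neuron $i$ receives its long-range input $u_i(x)=\sum_jv_{ij}x_j$ from the two disjoint arcs
\[
 A_i^\pm=\{i\pm k:\ r<k\le n-r\},\qquad A_i=A_i^-\cup A_i^+.
\]
When $i$ is near an edge of an LR state, one of these arcs is fully retrieved and the other is silent. Small motions of the two edges then leave $u_i$ unchanged.

\begin{proposition}\label{prop:long}
Assume \eqref{eq:load}, and fix a sequence $\eta_N\to0$. The following holds w.o.p. For any numbers $\chi_{i\mu}^\pm$ with $|\chi_{i\mu}^\pm-1|\le\eta_N$, there are couplings $v_{ij}$, $j\in A_i$, with $\sum_jv_{ij}=0$ and $|v_{ij}|\le N^{-1/2}\log^2N$, such that for all $i$, all $\mu$ and all arcs $I$ with $\bigl||I|-n\bigr|\le r$:
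\begin{itemize}
\item[(a)] if $\xi_i^\mu=0$, then $|u_i(\xi_I^\mu)|\le1-2\kappa$;
\item[(b)] if $\xi_i^\mu=1$, then $\bigl|u_i(\xi_I^\mu)-|I\cap A_i|/n\bigr|\le\kappa/4$;
\item[(c)] if $\xi_i^\mu=1$, then $u_i(\xi^\mu_{A_i^\pm})=\chi_{i\mu}^\pm$ for both signs.
\end{itemize}
\end{proposition}

\begin{proof}
It suffices to treat one neuron $i$. Condition on $P=\{\mu:\xi_i^\mu=1\}$, which is independent of the patterns on $A_i$. We may assume that $|P|=(\sigma^2+o(1))n$. Below, $C$ and $C_1$ depend only on $\delta$. Put $\eps=\kappa/20$ and $s^2=(1+\kappa)\sigma^2$, and fix an integer $b\ge2$ with $(b+2)/(b-1)<1+\kappa$.

Cut each of $A_i^\pm$ into $M=\lfloor(n-2r)/(b+2)\rfloor$ groups of $b+2$ consecutive neurons, and give zero coupling to those left over. The first $b$ neurons of a group carry Hebbian couplings, and the last two are the reserve. We omit the sign $\pm$ when we treat the two sides alike.

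\emph{Hebbian couplings.} Take the values of $\xi^\mu$ on the first $b$ neurons of group $q$, subtract their arithmetic mean, and divide by $\sqrt{(b-1)a(1-a)}$. Call the resulting vector $\psi_q^\mu$. It is centered, and its covariance is $1/(b-1)$ times the projection onto vectors of zero sum. In particular $\E|\psi_q^\mu|^2=1$. Give these $b$ neurons the couplings
\[
 \frac1{M\sqrt{(b-1)a(1-a)}}\sum_{\nu\in P}\psi_q^\nu .
\]
They sum to zero, and are $O(N^{-1/2}\log N)$ w.o.p.

To decouple the patterns, split $\{1,\dots,p\}$ into batches of size between $\sqrt N$ and $2\sqrt N$. For $\mu$ in a batch $B$, the input from group $q$ in pattern $\mu$ is
\begin{equation}\label{eq:hebb}
 \frac1M\Bigl\langle\psi_q^\mu,\sum_{\nu\in P}\psi_q^\nu\Bigr\rangle=\frac{1_P(\mu)}M+X_q^\mu+Y_q^\mu,
 \qquad X_q^\mu=\frac{\langle\psi_q^\mu,G_q\rangle}M,\quad G_q=\sum_{\nu\in P\setminus B}\psi_q^\nu .
\end{equation}
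This defines $Y_q^\mu$. These terms are centered, independent in $q$, of size $O(N^{-1/2})$ and of total variance $O(N^{-1/2})$. Hence $\|Y^\mu\|\le N^{-1/5}$ w.o.p.

By Hoeffding's inequality, w.o.p. $|G_q|\le\sqrt N\log N$ for all $q$, and $\sum_{q\in I}|G_q|^2\le|P||I|+N^{3/2}\log^3N$ for all intervals $I$. Also $|P|/((b-1)M)<s^2$ for large $N$. Condition on patterns outside $B$ for which these bounds hold. The sequences $X^{\mu,\pm}$, $\mu\in B$, are then independent and satisfy the hypotheses of Lemma~\ref{lem:walk}. Until we sum over batches, probabilities and expectations are conditional.

\emph{Patterns with large crosstalk.} Call $\mu\notin P$ \emph{bad} if
\[
 |X^{\mu,-}(I^-)+X^{\mu,+}(I^+)|>1-3\kappa
\]
for some intervals, possibly empty, with $|I^-|+|I^+|\le(n+r)/(b+2)=(1+o(1))M$. Cut each side into $K=\lceil400/\kappa^2\rceil$ cells. By \eqref{eq:osc} with $\kappa$ in place of $\eps$, the at most four partial cells contribute at most $\kappa$ in total, except with probability $4Ke^{-1/s^2}$. The whole cells can be chosen in at most $(K+1)^4$ ways, and each choice gives a sum of variance at most $s^2+o(1)$. Bernstein's inequality yields
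\[
 \Pr(\mu\text{ is bad})\le C\exp\bigl(-(1-4\kappa)^2/(2s^2)\bigr).
\]
We have $(1-\kappa)(1-4\kappa)^2/(1+\kappa)\ge1-10\kappa=1-\delta/2$. Thus H\"older's inequality and \eqref{eq:load} give
\begin{equation}\label{eq:bad}
 \E[\Lambda^2;\,\mu\text{ bad}]\le(\E\Lambda^{2/\kappa})^\kappa\Pr(\mu\text{ bad})^{1-\kappa}\le Ce^{-(1-\delta/2)/(2\sigma^2)}\le Ca\,e^{-\delta/(4\sigma^2)},
\end{equation}
where $\Lambda=\Lambda(X^\mu)$ on either side.

\emph{Correction.} On each side, let $D^\mu$ and $D'^\mu$ be the approximations of $X^\mu$ from Lemma~\ref{lem:walk}, and set
\[
 d_{q\mu}=\begin{cases}
 -D_q'^\mu+(\chi_{i\mu}-1-\Sigma Y^\mu)/M,&\mu\in P,\\
 -D_q^\mu,&\mu\text{ bad},\\
 0,&\text{otherwise}.\end{cases}
\]
Then $|d_{q\mu}|\le\lambda_\mu/M$, where $\lambda_\mu$ is $\Lambda(X^\mu)+|\Sigma X^\mu|+\eta_N+N^{-1/5}$, $\Lambda(X^\mu)$ and $0$ in the three cases. For $\mu\in P$ we have $\E\lambda_\mu^2\le C\sigma^2$, and for the other $\mu$ we have \eqref{eq:bad}. Within a batch the $\lambda_\mu$ are independent, and w.o.p. at most $2\log^3M$. So w.o.p. the sum of their squares exceeds its conditional mean by at most $o(|B|)$. Summing over the batches and using $ap\le\sigma^2n$, we obtain w.o.p.
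\[
 \sum_\mu\lambda_\mu^2\le C\sigma^2|P|+Cap\,e^{-\delta/(4\sigma^2)}+o(N)\le\tau^2M,\qquad\tau=C_1\sigma^2.
\]

For the reserve neurons $j,j'$ of group $q$, put $Z_{q\mu}=(\xi_j^\mu-\xi_{j'}^\mu)/\sqrt{2a(1-a)}$. If $\sigma_0$ is small enough, then for large $N$
\[
 \tau\le\tau_0,\qquad\frac{|P|}M\le(b+3)\sigma^2\le10^{-4},\qquad\frac pM\le\frac{(b+3)\sigma^2}a\le e^{1/(2\sigma^2)}\le e^{c_0/\tau^2}.
\]
Lemma~\ref{lem:steer} therefore applies to $d$. It holds for all $d\in\mathcal D$ at once, so the numbers $\chi$ may depend on the patterns. Set $v_{ij}=-v_{ij'}=c_q/\sqrt{2a(1-a)}$. This adds $d_{q\mu}+R_{q\mu}$ to \eqref{eq:hebb}, where $R\in\mathcal R$.

For $\mu\in P$, the sum over all groups on one side is now exactly $\chi_{i\mu}$, which is (c). An arc with $|I|\le n+r$ meets each of $A_i^\pm$ in a single interval, because $|I|+|A_i^\pm|<N$. The groups that it cuts contribute $o(1)$. For $\mu\in P$, the error in (b) is therefore at most $4\eps+o(1)<\kappa/4$. For bad $\mu$ the input has modulus at most $4\eps+o(1)$, and for the remaining $\mu$ at most $1-3\kappa+2\eps+o(1)$. This proves (a).
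\end{proof}

\subsection{Local Field and Effective Hamiltonian}

We add a short-range excitation to the long-range couplings. As in \cite{KOO}, we also add a uniform antiferromagnetic interaction and a uniform threshold:
\begin{equation}\label{eq:net}
 h_i(x)=u_i(x)+\gamma\sum_{0<|j-i|\le\ell}x_j-\frac1N\Bigl(\sum_{j\ne i}x_j-an\Bigr)-1-\kappa,\qquad\gamma=\frac\kappa{a\ell}.
\end{equation}
The couplings $v_{ij}$ are those of Proposition~\ref{prop:long} for
\[
 \chi_{i\mu}^\pm=1+\kappa-\gamma\sum_{k=1}^\ell\xi_{i\pm k}^\mu+\frac1N\Bigl(\sum_{k=1}^n\xi_{i\pm k}^\mu-an\Bigr).
\]
These numbers are $1+o(1)$ uniformly, by \eqref{eq:reg}. Whenever we discuss this network, we assume \eqref{eq:reg} and the conclusion of Proposition~\ref{prop:long}, and we take $N$ large.

Fix a pattern $\xi=\xi^\mu$ and write $\Gamma=\Gamma^\mu$. Let $I$ be an arc with $\bigl||I|-n\bigr|\le r/2$. Its \emph{edge neurons} are the active neurons within distance $\ell/2$ of one of its ends. Let $\mathcal U(I)$ be the set of states that differ from $\xi_I$ only at edge neurons, and let $\mathcal U$ be the union of these sets.

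For $x\in\mathcal U(I)$, label the ring by $N$ consecutive integers centered at the midpoint of $I$. This divides it into a left and a right half. We count two kinds of pairs of active neurons.
\begin{itemize}
\item $Q(x)$ counts the \emph{inversions}. These are pairs in the same half in which the neuron nearer the midpoint rests and the farther one fires.
\item $W(x)$ counts pairs with $j$ in the left half and $k$ in the right half such that either both fire and $k-j>n$, or both rest and $k-j\le n$.
\end{itemize}
Only neurons within distance $r$ of the ends occur in such pairs, so $Q$ and $W$ do not depend on the choice of $I$. Define
\[
 H(x)=\Bigl(\gamma-\frac1N\Bigr)Q(x)+\frac1NW(x)\ \ge0 .
\]

\begin{proposition}\label{prop:ham}
Let $x\in\mathcal U(I)$.
\begin{itemize}
\item[(a)] Every edge neuron satisfies $\Delta_i(x)=H(x^i)-H(x)$.
\item[(b)] If $x$ differs from $\xi_I$ only within distance $\ell/4$ of the ends, then every other neuron satisfies $\Delta_i(x)\ge\kappa/5$.
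\item[(c)] $H(x)=0$ if and only if $x\in\Gamma$.
\end{itemize}
\end{proposition}

\begin{proof}
We treat the right end; the left end is its mirror image. Let $i$ be active and within distance $2\ell$ of the right end. Then $x=\xi$ on $A_i^-$, and $x=0$ on $A_i^+$ because $2n\le N$. Hence $u_i(x)=\chi_{i\mu}^-$ exactly, and \eqref{eq:net} becomes
\begin{equation}\label{eq:edge}
 h_i(x)=\gamma\sum_{k=1}^\ell\bigl(x_{i+k}-(\xi_{i-k}-x_{i-k})\bigr)-\frac1N\Bigl(\sum_{j\ne i}x_j-\sum_{k=1}^n\xi_{i-k}\Bigr).
\end{equation}
The last term is $O(r/N)=o(\gamma)$.

(a) Let $\partial Q$ and $\partial W$ be the changes in $Q$ and $W$ when the edge neuron $i$ is switched from resting to firing. Counting only active neurons $j$, we have
\begin{align*}
 \partial Q&=\#\{j<i\text{ resting, in the right half}\}-\#\{j>i\text{ firing}\},\\
 \partial W&=\#\{j<i-n\text{ firing}\}-\#\{j\ge i-n\text{ resting, in the left half}\}.
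\end{align*}
All neurons counted in $\partial Q$ lie within distance $\ell$ of $i$, so the first sum in \eqref{eq:edge} is $-\partial Q$. The second bracket is $\partial W-\partial Q$. Therefore $h_i=-(\gamma-1/N)\,\partial Q-\partial W/N$, which is (a).

(b) We have $u_i(x)=u_i(\xi_I)+o(1)$. In \eqref{eq:net}, the term with the factor $1/N$ is $o(1)$, and the short-range term lies between $0$ and $2\kappa+o(1)$. So an inactive neuron has $h_i\le-\kappa+o(1)$.

Next let $i$ be active and farther than $2\ell$ from both ends. If $i\in I$, then $|I\cap A_i|=n-O(r)$ and the short-range term is $2\kappa+o(1)$, so $h_i\ge3\kappa/4-o(1)$. If $i\notin I$, that term vanishes, so $h_i\le-3\kappa/4+o(1)$.

Finally let $i$ be active, at a distance in $(\ell/2,2\ell]$ from the right end, and use \eqref{eq:edge}. If $i\in I$, no active neuron rests in $[i-\ell,i)$, and all active neurons in $(i,i+\ell/4]$ fire. If $i\notin I$, no neuron fires in $[i-\ell/4,i+\ell]$. In both cases $\Delta_i\ge\kappa/4-o(1)$.

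(c) The condition $Q=0$ says that the firing neurons form an unbroken run of active neurons. We call such a state \emph{sharp}. Let $j$ and $k$ be the first and last firing neurons, and let $j'<j$ and $k'>k$ be the adjacent active neurons. Then $W=0$ means
\begin{equation}\label{eq:width}
 k-j\le n<k'-j'.
\end{equation}
This holds exactly when some arc of $n$ or $n+1$ neurons contains $[j,k]$ and is contained in $(j',k')$.
\end{proof}

Thus each interaction has a separate role. The long-range couplings select the pattern. The short-range excitation keeps the edges sharp through $Q$, and the antiferromagnetic interaction fixes the length of the arc through $W$. None of them favors one state of $\Gamma$ over another.

\section{Results}

\subsection{Storage Capacity}

\begin{theorem}\label{thm:cap}
Fix $w\in(0,1/2]$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] Let $a\le1/2$ and $\alpha$ satisfy \eqref{eq:load}. Then w.o.p. the network \eqref{eq:net} stores the $\lfloor\alpha n\rfloor$ lines exactly.
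\item[(ii)] There is $a_0(\delta)>0$ such that the following holds for $a\le a_0(\delta)$ and $\alpha\ge(1+\delta)/(2a\log(1/a))$. With probability tending to one, no network makes the middle neuron of the arc $I=[1,n]$ strictly stable in all the states $\xi_I^\mu$.
\end{itemize}
Consequently $\alpha_{\rm line}(a)\ge c/(a\log(1/a))$ for all $a\le1/2$, with an absolute constant $c>0$, and
\[
 \lim_{a\to0}2a\log(1/a)\,\alpha_{\rm line}(a)=\lim_{a\to0}2a\log(1/a)\,\alpha_{\rm point}(a)=1 .
\]
\end{theorem}

\begin{proof}
(i) Let $x=\xi_I^\mu\in\Gamma^\mu$. Its two neighbors on $\Gamma^\mu$ are reached by flipping edge neurons. By Proposition~\ref{prop:ham}, an edge neuron has $\Delta_i(x)=H(x^i)\ge0$, with equality exactly when $x^i\in\Gamma^\mu$. Every other neuron has $\Delta_i(x)\ge\kappa/5$. This is \eqref{eq:store}.

(ii) Put $L=\log(1/a)$, $\eta=\delta/10$ and $\Theta=\sqrt{2(1-\eta)L}$. By discarding patterns we may assume that $\alpha=(1+\delta)/(2aL)$. Let $P$ be the set of patterns in which the middle neuron is active, so that $|P|=(1+\delta+o(1))n/(2L)$. Let $\zeta^\mu\in\mathbb R^{n-1}$ list the values $(\xi_j^\mu-a)/\sqrt{a(1-a)}$ on the other neurons of $I$. These vectors are independent of $P$. For small $a$, the following three events have probability tending to one.
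\begin{itemize}
\item[(E1)] Every closed half-space of probability at least $\epsilon=a^{1-\eta/2}$ contains some $\zeta^\mu$ with $\mu\notin P$. By the $\epsilon$-net theorem \cite{BEHW}, $C(n/\epsilon)\log(1/\epsilon)$ samples suffice for this, where $C$ is absolute. We have $(1-a+o(1))\alpha n$ samples, which is more.
\item[(E2)] For every half-space that depends on at most $\sqrt n$ coordinates, the fraction of $\mu\in P$ with $\zeta^\mu$ in it is within $\eta$ of its probability. These half-spaces cut out $\exp(O(\sqrt n\log n))$ subsets of any $2|P|$ points. So the Vapnik--Chervonenkis inequality \cite{VC} bounds the probability of failure by $\exp(O(\sqrt n\log n)-\eta^2|P|/8)$.
\item[(E3)] $\sum_{\mu\in P}\langle v,\zeta^\mu\rangle^2\le(1+\eta)n|v|^2$ for all $v$. Indeed, the matrix with these columns has independent, identically distributed, bounded and standardized entries, so its norm is $(1+o(1))(\sqrt n+\sqrt{|P|})$ \cite{YBK}.
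\end{itemize}

Suppose that the middle neuron is strictly stable in all $p$ states. Then its vector $v$ of incoming couplings satisfies
\begin{equation}\label{eq:sep}
 \min_{\mu\in P}\langle v,\zeta^\mu\rangle>\max_{\mu\notin P}\langle v,\zeta^\mu\rangle.
\end{equation}
Write $\langle v,\zeta\rangle=V_1(\zeta)+V_2(\zeta)$, where $V_1$ uses the $\lfloor\sqrt n\rfloor$ coordinates with the largest $|v_j|$. Let $\lambda$ be the smallest of these moduli. For a fresh sample $\zeta$, the variables $V_1$ and $V_2$ are independent. Let $\rho^2=\operatorname{Var}V_2$, and choose $z$ with $\Pr(V_1\ge z)\ge\eta$ and $\Pr(V_1\le z)\ge1-\eta$. We claim that, for small $a$ and large $n$, uniformly in $v$,
\begin{equation}\label{eq:tail}
 \Pr(V_1+V_2\ge z+\Theta\rho)\ge a^{1-\eta/2}.
\end{equation}

This is clear if $\rho=0$, so let $\rho>0$. If $\lambda\le n^{-1/8}\rho$, then $V_2/\rho$ is asymptotically standard normal by the Berry--Esseen theorem. The normal tail at $\Theta$ is of order $a^{1-\eta}/\sqrt L$, and \eqref{eq:tail} follows.

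If $\lambda>n^{-1/8}\rho$, we use the Kolmogorov--Rogozin inequality \cite{Rogozin}. It says that if each of $k$ independent variables puts mass at most $1-a$ on every interval of length $\lambda$, then their sum puts mass at most $C/\sqrt{ak}$ on every such interval. Hence $V_1$ falls in $[z,z+(\Theta+2)\rho]$ with probability $O(n^{-1/8})$. Also $\Pr(V_2\ge-2\rho)\ge3/4$ by Chebyshev's inequality. The left side of \eqref{eq:tail} is thus at least $\eta/2$, which proves the claim.

By \eqref{eq:tail}, (E1) and \eqref{eq:sep}, every $\mu\in P$ has $V_1(\zeta^\mu)+V_2(\zeta^\mu)>z+\Theta\rho$. By (E2), at least $(1-2\eta)|P|$ of them have $V_1(\zeta^\mu)\le z$, and hence $V_2(\zeta^\mu)>\Theta\rho$. In particular $\rho>0$. Now (E3), applied to the coefficients of $V_2$, gives $(1-2\eta)|P|\Theta^2\le(1+\eta)n$. This says that
\[
 (1-2\eta)(1-\eta)(1+\delta)\le1+\eta+o(1).
\]
The left side is at least $1+4\eta$, which is a contradiction.

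It remains to deduce the consequences. The bound for all $a\le1/2$ is (i) with $\delta=1/2$. As $a\to0$, the second condition in \eqref{eq:load} implies the first, so (i) gives the sharp lower bound on $\alpha_{\rm line}$. The same lower bound holds for $\alpha_{\rm point}$ by Proposition~\ref{prop:long}, with $h_i=u_i-1+\kappa$ on $I$ and $h_i=-1$ elsewhere. Part (ii) bounds both capacities from above, because w.o.p. flipping the middle neuron of $\xi_I^\mu$ leads out of $\Gamma^\mu$ for every $\mu$.
\end{proof}

\subsection{Information Representation under the Dynamics}

We now show that the network keeps the discrete information while the continuous information moves freely. Its fields satisfy $|h_i|\le3$ on every $\Gamma^\mu$, by Proposition~\ref{prop:long} and \eqref{eq:net}. This fixes the unit of temperature.

\begin{theorem}\label{thm:dyn}
Assume \eqref{eq:load}. Then w.o.p. the network \eqref{eq:net} has the following properties for every $\mu$ and every $x^0\in\Gamma^\mu$. The probabilities below refer only to the dynamics and the initial noise.
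\begin{itemize}
\item[(i)] At $\beta=\infty$, the state started at $x^0$ performs the simple symmetric random walk on $\Gamma^\mu$ with jump rate one. The angular displacement of the arc at time $N^2t$ converges in law to $\pi/a$ times a standard Brownian motion.
\item[(ii)] Let $\beta=\infty$, and start from $x^0$ with each neuron flipped independently with probability $\rho\le(\log N)^{-20}$. With probability $1-o(1)$, within time $\log^4N$ the network reaches a state of $\Gamma^\mu$ that differs from $x^0$ in at most $\log^4N$ neurons.
\item[(iii)] Let $\beta<\infty$ and start at $x^0$. Except with probability $tN^5e^{-\beta\kappa/10}$, up to time $t$ only neurons active in $\xi^\mu$ fire, and the state stays within Hamming distance $N^{2/3}$ of $\Gamma^\mu$. If $\beta\ge120\kappa^{-1}\log N$, then with probability at least $1-5/N$ it visits every state of $\Gamma^\mu$ by time $N^6$.
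\end{itemize}
\end{theorem}

Thus the lifetime of the pattern grows at least exponentially in $\beta$, while the time to visit all positions has a polynomial bound that does not grow with $\beta$.

\begin{proof}
(i) The first statement is immediate from \eqref{eq:store}. By \eqref{eq:reg}, a net advance of $k$ steps moves the arc by $(1+o(1))k/(2a)+O(\ell)$ neurons. The second statement follows from Donsker's theorem.

(ii) Write $x^0=\xi_I^\mu$. Let $F_t$ be the set of flipped neurons not yet updated at time $t$, and put $f_i(t)=\sum_{j\in F_t\setminus\{i\}}J_{ij}(1-2x_j^0)$. With probability $1-o(1)$, the following three statements hold.
\begin{itemize}
\item All neurons have been updated by time $t_1=2\log N$.
\item $F_0$ has no neuron within distance $\log^5N$ of the ends of $I$, and at most $\ell^{3/4}$ neurons in any arc of length $2\ell+1$.
\item The couplings $v_{ij}-1/N$ contribute $o(\gamma)$ to $f_i(t)$, for all $i$ and $t$.
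\end{itemize}
The first two are union bounds. For the third, fix $i$ and $t$. The contribution is a sum of independent terms of size at most $N^{-1/3}$. Its variance is $O(\rho\log^4N)$, and its mean is $O(\rho)$ because $\sum_jv_{ij}=0$ and $|u_i(x^0)|\le2$. By Bernstein's inequality it is at most $\log^{-7}N$ in modulus w.o.p. Apply this on a grid of mesh $N^{-3}$ in $[0,t_1]$. With probability $1-o(1)$ no cell of the grid contains two updates, so every value of $F_t$ occurs at a grid point.

Consider a sharp state $y$ whose ends are within distance $\log^4N$ of those of $I$. It agrees with $x^0$ on $F_0$, so flipping $F_t$ in $y$ adds $f_i(t)$ to the fields. Define $j',j,k,k'$ as in \eqref{eq:width}. By \eqref{eq:edge}, the edge neurons of $[j,k]$ other than these four have $\Delta_i(y)\ge\gamma/2$, and for them $f_i=o(\gamma)$. All neurons that are not edge neurons have $\Delta_i(y)\ge\kappa/5$ and $f_i=o(1)$.

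By induction over the updates, as long as the ends stay in this range, the state at time $t$ is a sharp state $y_t$ with $F_t$ flipped. Moreover $y_t$ changes only when one of the four neurons is updated. With probability $1-o(1)$ this happens at most $10\log N$ times before $t_1$. The ends therefore move by $o(\log^3N)$, and the state at time $t_1$ is sharp.

From then on, the four neurons follow the changes in $W$. If $k-j>n$, switching off $j$ or $k$ lowers $W$, and switching on $j'$ or $k'$ raises it. The run therefore shrinks, at rate two, until $k-j\le n$. The inequality $k'-j'>n$ persists, so \eqref{eq:width} is reached. If $k'-j'\le n$, the run grows in the same way until \eqref{eq:width} holds. Either process takes $o(\log^3N)$ steps, which proves (ii).

(iii) Let $\mathcal T=\{x\in\mathcal U:H(x)\le\kappa/10\}$, and take $x\in\mathcal T$. Then $Q(x)\le a\ell/9$ and $W(x)\le N$. In a half that contains an inversion, consider the stretch from the innermost resting active neuron to the outermost firing neuron. Every active neuron in it forms an inversion with one of these two. It therefore contains at most $Q+1$ active neurons, and has length at most $\ell/8$ by \eqref{eq:reg}.

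Let $I$ be the arc from the first to the last firing neuron. If $\bigl||I|-n\bigr|>r/2$, then $W$ would be at least of order $r^2\gg N$, which is impossible. Hence all of Proposition~\ref{prop:ham} applies to $x$ with this arc. In particular, $x$ is within Hamming distance $N^{2/3}$ of $\Gamma^\mu$.

A binary word with $k$ inversions is determined by its sorted version and a partition of $k$. There are at most $e^{\pi\sqrt{2k/3}}$ such partitions, and here $k\le\ell/18$. There are at most $N^2$ sharp states, so
\[
 |\mathcal T|\le N^2(\ell N^{0.61})^2\le N^4 .
\]

Define a restricted chain by keeping only the flips for which $x,x^i\in\mathcal T$ and $\Delta_i(x)=H(x^i)-H(x)$. This condition is symmetric in $x$ and $x^i$, and the chain is reversible with weights $e^{-\beta H}$. Since $H(x^0)=0$, at any time it occupies $x$ with probability at most $e^{-\beta H(x)}$.

A discarded flip from $x\in\mathcal T$ has $H(x)+\Delta_i(x)\ge\kappa/10$. For an edge neuron this is because $H(x^i)>\kappa/10$, and for any other neuron it follows from Proposition~\ref{prop:ham}(b). The rate of the flip is at most $e^{-\beta\Delta_i(x)}$. Couple the true and restricted chains until the first discarded flip. They separate before time $t$ with probability at most $tN|\mathcal T|e^{-\beta\kappa/10}$, which proves the first statement.

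In a reversible chain, the mean commute time between two states is the total weight of their class times the effective resistance between them \cite[Section 10.3]{LP}. Here the total weight is at most $N^4$, and each step of $\Gamma^\mu$ has conductance (weight times rate) $1/2$. So the restricted chain goes from a state of $\Gamma^\mu$ to the next in mean time at most $2N^4$. It visits all of $\Gamma^\mu$ in mean time at most $4N^5$. Markov's inequality, together with the coupling up to time $N^6$, proves the second statement.
\end{proof}

The same couplings give a true continuum of fixed points for graded neurons. Consider $\dot x_i=-x_i+g(x_i+h_i(x))$, where $g$ clips its argument to $[0,1]$. Along the segment between two consecutive states of $\Gamma^\mu$, the changing neuron has zero field. The other stabilities are nonnegative, since they are affine on the segment. Thus the whole closed polygon through $\Gamma^\mu$ consists of fixed points, already at finite $N$.

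\section{Conclusion}

We have shown that the discrete and continuous representation proposed in \cite{KOO} can be realized exactly for extensively many random patterns. Each pattern gives a closed line of states that is neutral down to single flips. In the sparse limit, the optimal number of these lines is $n/(2a\log(1/a))$ to leading order, the same as the optimal number of fixed points on one immobile arc. The loss of capacity at high resolution that is predicted for independently remapped place fields \cite{BM} therefore does not occur for localized retrieval. Our construction uses the fact that all patterns share one ring, so that a single short-range interaction controls the edges of every pattern.

The result has several limits. The couplings are not required to be symmetric. They are found from the linear conditions of Proposition~\ref{prop:long}, one neuron at a time, and not from a local rule. They must be tuned, as the equalities in \eqref{eq:store} require of any network. We have treated one spatial dimension, and our bounds at positive temperature are informative only for temperatures of order $1/\log N$ or lower. The exact value of $\alpha_{\rm line}(a)$ at fixed $a$ remains open, as does the question of whether symmetric couplings attain \eqref{eq:main}.

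\end{document}
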